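\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Asymptotic Normality of Density Power Divergence Estimates for Panel Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum density power divergence estimation protects the random effects panel data model against outliers. The main theorem of Mandal, Beyaztas and Bandyopadhyay states that the estimator is consistent and asymptotically normal, whether or not the model is correct. We give a short and complete proof. An elementary interpolation inequality shows that the assumed bound on third derivatives already supplies every moment that is needed. One comparison with a quadratic function then gives existence, consistency and asymptotic normality together. The proof covers the derivative condition both as printed and in a corrected form, and it needs no assumption on the support of the data.
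\end{abstract}

\noindent\textbf{Keywords:} Asymptotic normality; Landau's inequality; Minimum density power divergence; Panel data.

\section{Introduction}

Regression models for panel data are usually fitted by least squares or Gaussian likelihood, and a few contaminated units can ruin either fit. The density power divergence (DPD) of \citet{Basu1998} avoids this by giving little weight to observations that the model finds improbable. \citet{Mandal2021} have developed the minimum DPD estimator (MDPDE) for the random effects model. Their Theorem 1 gives its consistency and limiting distribution, and it underlies their choice of the tuning parameter.

The available proofs of such results have two stages: a consistent solution is found, and a second argument gives its distribution. For the first stage, \citet{Mandal2021} refer to Theorem 3.1 of \citet{Ghosh2013}. That theorem has seven conditions, among them uniform integrability and Lindeberg-type conditions. For the second stage, they expand the estimating equation, leaving the remainder and the hypotheses of the limit theorems to the reader. \citet{Saraceno2020} have applied the theory of \citet{Ghosh2013} to correctly specified linear mixed models with bounded designs. More recently, \citet{Goswami2026} have assumed the same seven conditions for panel data. For identically distributed observations, \citet{Juarez2006} have combined a Wald-type consistency theorem with a normality theorem based on empirical processes. The contraction method reviewed by \citet{Jacod2018} is another route. It also treats existence and distribution separately, and it takes the limit theorems for the estimating function and its derivative as hypotheses.

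In this paper, the whole theorem is derived from two observations. First, the data enter the DPD only through a weight between $0$ and $1$. If the third derivative of such a function is at most $M$, then its first two derivatives are at most of order $(1+M)^{1/3}$ and $(1+M)^{2/3}$. An integrable $M$ therefore gives the gradient three moments and the Hessian $3/2$ moments, so no separate Lindeberg or uniform integrability condition is needed. Second, the criterion can be minimized directly on a ball of radius $N^{-1/2}$ around the minimizer of its quadratic approximation. This removes the consistency stage, the second expansion and the inversion of a random matrix.

Neither device is new in itself. The first is a local form of the inequality between derivatives that goes back to \citet{Landau1914}. The second is the ``nearness of argmins'' argument of \citet[Lemma 2]{Hjort1993}, in the spirit of Le Cam's quadratic approximations \citep[see][]{Geyer2012}. Hjort and Pollard work with convex criteria. The DPD is not convex, but the theorem asks only for a local solution, and the derivative bound gives the required uniformity. Our contribution is to notice that the first device supplies everything that the second needs. Both are proved below.

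Sections \ref{sec:model} and \ref{sec:dpd} fix the model and the estimator. Section \ref{sec:asymp} states the theorem and discusses its assumptions, and Section \ref{sec:concl} concludes. The Appendix contains the entire proof.

\section{Linear Panel Data Models}\label{sec:model}

For $i=1,\dots,N$, let $y_i\in\mathbb R^T$ be the responses of the $i$-th unit and $x_i$ its $T\times p$ matrix of regressors. The random effects model is
\[
y_i=x_i\beta+\alpha_ie_T+\varepsilon_i,
\]
where $e_T$ is the vector of ones, and $\alpha_i\sim N(0,\sigma_\alpha^2)$ and $\varepsilon_i\sim N_T(0,\sigma_\varepsilon^2I_T)$ are independent. The parameter is $\theta=(\beta^\top,\sigma_\alpha^2,\sigma_\varepsilon^2)^\top\in\Theta_0=\mathbb R^p\times(0,\infty)^2$. Put
\[
\Omega=\sigma_\varepsilon^2I_T+\sigma_\alpha^2e_Te_T^\top,\qquad r=y-x\beta,\qquad B=r^\top\Omega^{-1}r,
\]
so that the model density is $f_\theta(y|x)=|2\pi\Omega|^{-1/2}e^{-B/2}$.

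The model need not be correct. The pairs $(x_i,y_i)$ are independent, $x_i$ has density $h$, and $y_i$ has an arbitrary conditional density $g(\cdot|x_i)$. We keep $T$ and $p$ fixed and let $N\to\infty$. As in the proof of \citet{Mandal2021}, expectations and probabilities are conditional on the regressors unless we say otherwise.

\section{Density Power Divergence}\label{sec:dpd}

Fix a tuning parameter $\gamma\ge0$ and define the weight $w=e^{-\gamma B/2}\in(0,1]$. Up to a positive factor and a term free of $\theta$, the empirical DPD is $\sum_{i=1}^N\ell_i(\theta)$. Here $\ell_i(\theta)=\ell(\theta;x_i,y_i)$, where $\ell=(1+\gamma)^{-1}\int f_\theta^{1+\gamma}\,dy-\gamma^{-1}f_\theta^\gamma$ for $\gamma>0$, and $\ell=-\log f_\theta$ for $\gamma=0$. Evaluating the Gaussian integral gives
\begin{equation}\label{loss}
\ell=\begin{cases}
|2\pi\Omega|^{-\gamma/2}\left\{(1+\gamma)^{-1-T/2}-w/\gamma\right\},&\gamma>0,\\[1ex]
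\frac12\log|2\pi\Omega|+\frac12B,&\gamma=0.
\end{cases}
\end{equation}
Let $\nabla$ denote differentiation in $\theta$, and let $u_\theta=\nabla\log f_\theta$. The MDPDE solves $\sum_i\Psi_i(\theta)=0$, where
\[
\Psi_i(\theta)=-\nabla\ell_i(\theta)=u_\theta(y_i|x_i)f_\theta^\gamma(y_i|x_i)-\int u_\theta(y|x_i)f_\theta^{1+\gamma}(y|x_i)\,dy .
\]

\section{Asymptotic Distribution of the MDPDE}\label{sec:asymp}

The target is the best fitting parameter $\theta_g$. The only property of it that we use is the equation by which it enters the original proof,
\begin{equation}\label{target}
\sum_{i=1}^NE\,\Psi_i(\theta_g)=0 .
\end{equation}
With all functions evaluated at $(y|x_i)$ and $\theta=\theta_g$, the matrices of \citet{Mandal2021} are
\begin{align*}
J^{(i)}&=E\,\nabla^2\ell_i(\theta_g)=\int u_\theta u_\theta^\top f_\theta^{1+\gamma}\,dy-\int\left(\nabla u_\theta+\gamma u_\theta u_\theta^\top\right)(g-f_\theta)f_\theta^\gamma\,dy,\\
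K^{(i)}&=\Var\Psi_i(\theta_g)=\int u_\theta u_\theta^\top f_\theta^{2\gamma}g\,dy-\xi^{(i)}\xi^{(i)\top},\qquad \xi^{(i)}=\int u_\theta f_\theta^\gamma g\,dy .
\end{align*}
As in that paper, the statement presupposes the non-random limits $J=\lim N^{-1}\sum_iJ^{(i)}$ and $K=\lim N^{-1}\sum_iK^{(i)}$. Its assumption (A1), that $g$ has full support, will not be needed. We keep the labels of the other two.
\begin{enumerate}
\item[(A2)] The point $\theta_g$ lies in an open set $\omega\subset\Theta_0$, and $J$ is positive definite.
\item[(A3)] For all $j,k,l$, we have $|\partial^3e^{B}/\partial\theta_j\partial\theta_k\partial\theta_l|\le M_{jkl}(x,y)$ on $\omega$, where $M_{jkl}$ is integrable with respect to $g(y|x)h(x)\,dy\,dx$.
\end{enumerate}
The original (A2) asks for positive definiteness throughout $\omega$, whereas we need it only at $\theta_g$. We also allow $\theta_g$ to vary with $N$ and the regressors, provided that it stays in a compact subset of $\omega$. A fixed $\theta_g$ is a special case.

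Condition (A3) is given as printed. Its exponent appears to have lost the factor $-\gamma/2$ (see Section \ref{sec:A3}), so we treat the corrected condition as well.
\begin{enumerate}
\item[(A3$'$)] We have $\gamma>0$, and (A3) holds with $w=e^{-\gamma B/2}$ in place of $e^B$.
\end{enumerate}

\begin{theorem}\label{thm}
Assume (A2) and either (A3) or (A3$'$). Then there exists $\widehat\theta$ which, with probability tending to one, is a local minimizer of the empirical DPD and solves the estimating equation, and for which
\begin{enumerate}
\item[(i)] $\widehat\theta-\theta_g\overset{p}{\to}0$,
\item[(ii)] $\sqrt N(\widehat\theta-\theta_g)\overset{d}{\to}N_{p+2}(0,J^{-1}KJ^{-1})$.
\end{enumerate}
This holds conditionally on almost every sequence of regressors, and also unconditionally.
\end{theorem}

The model enters the proof only through the following bound. Write $M=\sum_{j,k,l}M_{jkl}$, and let $\|\nabla^kF\|$ be the largest absolute $k$-th derivative of $F$ in a unit direction. This is the Euclidean norm for $k=1$ and the spectral norm for $k=2$.

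\begin{lemma}\label{lem}
Assume (A3) or (A3$'$), and let $D\subset\omega$ be compact. There is a constant $C_0$, free of $(x,y)$, such that $R=C_0(1+M)^{1/3}$ satisfies
\[
\|\nabla^k\ell(\theta;x,y)\|\le R(x,y)^k\qquad\text{for }\theta\in D,\ k=1,2,3.
\]
\end{lemma}

Theorem \ref{thm} is proved in Appendix \ref{app:thm} and Lemma \ref{lem} in Appendix \ref{app:lem}. Neither proof uses the rest of this section.

\begin{remark}
Like the original, Theorem \ref{thm} asserts the existence of a good solution. Any other consistent solution $\widetilde\theta$ equals $\widehat\theta$ with probability tending to one. Indeed, subtracting the two estimating equations gives $\bar H(\widetilde\theta-\widehat\theta)=0$, where $\bar H$ is the average of $N^{-1}\sum_i\nabla^2\ell_i$ over the segment joining the solutions. By \eqref{A}, \eqref{limits} and the case $k=3$ of Lemma \ref{lem}, $\bar H\overset{p}{\to}J$.
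\end{remark}

\subsection{Role of the Derivative Condition}\label{sec:A3}

The printed (A3) fails when the model is correct. By \eqref{printed} below, it forces $M\ge cB^3e^B$ at the true parameter for some $c>0$, and this has infinite mean when $B\sim\chi^2_T$.

In contrast, (A3$'$) is mild. Let $\omega$ have compact closure in $\Theta_0$. Each third derivative of $w$ equals $w$ times a polynomial in $(r,x)$, with bounded coefficients and degree at most three in $x$. Since $w\le e^{-c\|r\|^2}$ for some $c>0$, we may take $M_{jkl}=C(1+\|x\|^3)$. Thus, for $\gamma>0$, (A3$'$) holds for every $g$ as soon as the regressors have a finite third moment.

For $\gamma=0$ and fixed $\theta_g$, the unconditional conclusion needs no derivative condition. The traces of $K^{(i)}$ and of the block $x_i^\top\Omega^{-1}x_i$ of $J^{(i)}$ are nonnegative and iid with convergent averages, so they are integrable. Hence $\Psi_i(\theta_g)$ and $x_i$ have finite unconditional second moments. So does $y_i$, because the last component of $\Psi_i$ is $(r^\top\Omega^{-2}r-\tr\Omega^{-1})/2$. Near $\theta_g$, the first three derivatives of $\ell$ are at most $C(1+\|x\|^2+\|y\|^2)$. The iid limit theorems therefore give \eqref{limits} and bound the average third derivative, and Step 2 of Appendix \ref{app:thm} applies unchanged.

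\subsection{Choice of the Best Fitting Parameter}

Equation \eqref{target} holds at the true parameter of a correct model. More generally, it holds at any minimizer in $\omega$ of the divergence averaged over the observed regressors, since Lemma \ref{lem} permits differentiation under the expectation.

One could instead average the divergence over $h$. Then \eqref{target} holds for unconditional expectations. Appendix \ref{app:thm}, read with these expectations, gives the limiting covariance
\[
J^{-1}(K+V)J^{-1},\qquad V=\Var\big(E[\Psi_1(\theta_g)\mid x_1]\big).
\]
For this target, the formula in (ii) is therefore correct exactly when $V=0$, which is \eqref{target} again. So nothing is lost by working under \eqref{target}. The distinction between the two targets is known; see \citet[Section 2C]{Hjort1993} and \citet{Abadie2014}.

\section{Conclusions}\label{sec:concl}

The limit theorem for the MDPDE in the random effects model follows from one bound on derivatives and one completion of a square. Apart from elementary calculus and probability, the proof uses only the strong law of large numbers and Lyapunov's central limit theorem. It allows misspecification, unbounded regressors and a singular $K$. The distribution of the regressors enters only through \eqref{A}, so the proof applies equally to any deterministic design that satisfies that bound.

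\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

We use Lyapunov's theorem in the following form \citep[a special case of][Proposition 2.27]{Vaart1998}. If, for each $N$, the vectors $X_{N1},\dots,X_{NN}$ are independent with mean zero, and if $\sum_i\Var X_{Ni}\to K$ and $\sum_iE\|X_{Ni}\|^3\to0$, then $\sum_iX_{Ni}\overset{d}{\to}N(0,K)$.

By the strong law, the averages $N^{-1}\sum_iE[M(x_i,y_i)\mid x_i]$ are bounded for almost every sequence of regressors. Fix such a sequence; the unconditional statement will follow by bounded convergence. Apply Lemma \ref{lem} to a compact $D\subset\omega$ that contains a ball of fixed radius around $\theta_g$ for every $N$. With $R_i=R(x_i,y_i)$, we have
\begin{equation}\label{A}
A=\sup_N\frac1N\sum_{i=1}^NE\,R_i^3<\infty .
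\end{equation}

\medskip\noindent\emph{Step 1: the gradient and the Hessian.} We show that
\begin{equation}\label{limits}
Z_N=\frac1{\sqrt N}\sum_{i=1}^N\Psi_i(\theta_g)\overset{d}{\to}N(0,K),\qquad
H_N=\frac1N\sum_{i=1}^N\nabla^2\ell_i(\theta_g)\overset{p}{\to}J .
\end{equation}
By \eqref{target}, $Z_N$ is the sum of the vectors $X_{Ni}=N^{-1/2}\{\Psi_i(\theta_g)-E\Psi_i(\theta_g)\}$. Since $\|\Psi_i(\theta_g)\|\le R_i$, we have $\sum_iE\|X_{Ni}\|^3\le8A/\sqrt N$, and Lyapunov's theorem gives the first limit.

For the second, let $U_i$ be a fixed entry of $\nabla^2\ell_i(\theta_g)$, so that $|U_i|\le R_i^2$. On the event $R_i\le\sqrt N$ we have $U_i^2\le\sqrt NR_i^3$, and on its complement $|U_i|\le R_i^3/\sqrt N$. Split $U_i$ accordingly, and bound the first part by its variance and the second by its absolute mean. This gives
\[
E\left|\frac1N\sum_{i=1}^N(U_i-EU_i)\right|\le\left(\frac A{\sqrt N}\right)^{1/2}+\frac{2A}{\sqrt N}\to0 .
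\]
As $EH_N\to J$, the second limit follows.

\medskip\noindent\emph{Step 2: completing the square.} Put $s_N=J^{-1}Z_N$ and $S_N=\{s:\|s-s_N\|\le1\}$. Since $s_N=O_p(1)$, with probability tending to one all the points $\theta_g+s/\sqrt N$, $s\in S_N$, lie in the ball chosen above. We work on this event and define $\widehat\theta$ arbitrarily outside it. For $s\in S_N$, Taylor's formula gives
\begin{align*}
Q_N(s)&=\sum_{i=1}^N\left\{\ell_i(\theta_g+s/\sqrt N)-\ell_i(\theta_g)\right\}
=-s^\top Z_N+\tfrac12s^\top Js+\Delta_N(s)\\
&=\tfrac12(s-s_N)^\top J(s-s_N)-\tfrac12s_N^\top Js_N+\Delta_N(s),
\end{align*}
where
\[
|\Delta_N(s)|\le\frac{\|s\|^2}2\|H_N-J\|+\frac{\|s\|^3}{6N^{3/2}}\sum_{i=1}^NR_i^3 .
\]
By \eqref{A} and \eqref{limits}, $\sup_{S_N}|\Delta_N|\overset{p}{\to}0$.

Let $\widehat s$ minimize $Q_N$ over $S_N$ (take the lexicographically first minimizer, which is measurable), and put $\widehat\theta=\theta_g+\widehat s/\sqrt N$. If $\lambda>0$ is the smallest eigenvalue of $J$, the inequality $Q_N(\widehat s)\le Q_N(s_N)$ yields
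\[
\frac\lambda2\,\|\widehat s-s_N\|^2\le2\sup_{S_N}|\Delta_N|\overset{p}{\to}0 .
\]
So, with probability tending to one, $\widehat s$ is interior to $S_N$. Then $\widehat\theta$ is a local minimizer of $\sum_i\ell_i$ and solves the estimating equation. The same inequality says that
\[
\sqrt N(\widehat\theta-\theta_g)=J^{-1}Z_N+o_p(1),
\]
which proves (ii), and hence (i). \qed

\subsection{Proof of Lemma \ref{lem}}\label{app:lem}

Fix $(x,y)$ and put $\rho=(1+M)^{1/3}\ge1$. Choose $\delta\in(0,1]$ such that the closed $\delta$-neighborhood $D_\delta$ of $D$ lies in $\omega$. Below, $C$ denotes constants free of $(x,y)$. We must show that $\|\nabla^k\ell\|\le C\rho^k$ on $D$ for $k=1,2,3$. The determinant $|2\pi\Omega|$ is smooth, positive and free of the data. By \eqref{loss} and the product rule, it is enough to prove this bound for $w$ when $\gamma>0$, and for $B$ when $\gamma=0$.

\medskip\noindent\emph{Under (A3$'$).} For $\theta\in D$ and a unit vector $v$, let $\phi(z)=w(\theta+zv)$. On $[-\delta,\delta]$ we have $0\le\phi\le1$ and $|\phi'''|\le M\le\rho^3$. With $\eta=\delta/\rho$, Taylor's formula gives
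\[
\left|\phi(\pm\eta)-\phi(0)\mp\eta\phi'(0)-\tfrac12\eta^2\phi''(0)\right|\le\tfrac16 .
\]
Subtracting the two expansions gives $2\eta|\phi'(0)|\le4/3$, and adding them gives $\eta^2|\phi''(0)|\le7/3$. Thus $|\phi^{(k)}(0)|\le C\rho^k$ for $k=1,2,3$, as required.

\medskip\noindent\emph{Under (A3).} Let primes denote derivatives in $\sigma_\varepsilon^2$. Since $B^{(k)}=(-1)^kk!\,r^\top\Omega^{-k-1}r$, the three terms of $(e^B)'''=\{(B')^3+3B'B''+B'''\}e^B$ are all nonpositive. Hence, on $\omega$,
\begin{equation}\label{printed}
M\ge(r^\top\Omega^{-2}r)^3e^B .
\end{equation}
As $e^B\ge1$, it follows that $\|y-x\beta\|^2\le C\rho$ on $D_\delta$. Comparing a point of $D$ with its shift by $\delta$ in each coordinate of $\beta$ gives $\|x\|^2\le C\rho$, and then $\|y\|^2\le C\rho$. Now $B$ is a quadratic form in $(x,y)$ whose coefficients are smooth in $\theta$, so $\|\nabla^kB\|\le C\rho$ on $D$ for $k=1,2,3$. This settles $\gamma=0$. For $\gamma>0$, the chain rule and $w\le1$ give $\|\nabla^kw\|\le C\rho^k$. \qed

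\end{document}
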